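\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\risk}{\mathcal{R}_\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\overline{\Gamma}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}

\title{Non-Linear Variable Selection from $O(s\log p)$ Observations\\ through Hierarchical Cumulant Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction from $s$ variables out of $p$ by arbitrary Lipschitz functions of a fixed number of sparse linear features. Exhaustive search needs of the order of $s\log p$ observations, while efficient methods face lower bounds whose exponents grow with the order of the interactions. We show that this gap disappears when the input distribution has undergone a small random exponential tilt. An active set algorithm then uses $O(s\log p)$ observations and time nearly linear in $p$, selects $O(s)$ variables, and predicts within $\eps$ of the best sparse predictor. The response is an arbitrary bounded variable. The design is unknown and may be dependent, provided it satisfies a Poincar\'e inequality. No irrepresentability or heredity condition is needed. The sample size is optimal for $p\geqslant s^2$, up to a very large factor that depends on $\eps$ and the other fixed parameters. The proof shows that hierarchy holds generically: after the tilt, an interaction involves no variable, and at most one direction, that is absent from the interactions of lower order.
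\end{abstract}

\section{Introduction}

Sparse linear prediction has a satisfactory theory. With of the order of $s\log p$ observations, $\ell_1$-constrained least squares competes with every bounded linear predictor on $s$ variables. It runs in polynomial time, and the linear model need not be correct (see Greenshtein and Ritov, 2004, for this point of view).

Bach (2009) asked for a non-linear counterpart. He placed exponentially many interactions on a directed acyclic graph, and explored it with an active set method that admits an interaction only after its ancestors. He proved that the number of irrelevant variables may then be exponential in the number of observations. His theorem assumes a correct model and an irrepresentability condition, and needs a sample size polynomial in the size of the hull, which is $2^s$ for one interaction among $s$ variables. The number of kernels visited before optimality is certified is not bounded.

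There are real obstacles to doing better. Finding a noisy parity of $k$ variables takes $p^{\Omega(k)}$ statistical queries (Blum et al., 1994). Even for a function of one sparse linear feature of a Gaussian vector, there is evidence that efficient methods need about $s^2$ observations for even link functions (Brennan and Bresler, 2020), and arbitrarily high powers of $s$ for other links (Chen et al., 2025). Positive results in the sparse regime therefore restrict the link (Plan and Vershynin, 2016; Gamarnik and Gaudio, 2020), or come without a polynomial running time (Alquier and Biau, 2013).

Misspecification is a further obstacle. General methods with excess risk $\eps$ take time $p^{\mathrm{poly}(1/\eps)}$ (Kalai et al., 2008; Tikhonov and Vasilyan, 2026), which is unavoidable for statistical queries (Diakonikolas et al., 2021). Faster methods lose a multiplicative factor in the risk (Diakonikolas et al., 2025, 2026). Smoothing the competing predictor (Chandrasekaran et al., 2024) does not remove the growing exponent (Diakonikolas and Kane, 2026).

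The hard instances rely on exact cancellations, which suggests perturbing the input distribution, in the spirit of Spielman and Teng (2004). Kalai et al.\ (2009) learn decision trees under randomly perturbed product distributions. Chandrasekaran and Klivans (2025) learn functions of $s$ variables under bounded-degree Markov random fields with a random external field, from a sample of size exponential in $s$. Cornacchia et al.\ (2025) learn well-specified single-index models under randomly shifted Gaussian inputs, from more than $p$ observations, and leave the case of several indices open.

In this paper, we show that under such a perturbation the guarantee of the linear theory extends to non-linear predictors (Theorem~\ref{thm:main}). From $O(s\log p)$ observations, we compete with all Lipschitz functions of $k$ linear features supported on $s$ variables. Here $k$ is fixed, but $s$ may be proportional to $n/\log p$, where $n$ is the sample size, and all $s$ variables may interact. We assume no model for the response, and the design may be dependent and non-Gaussian. The exponents of $s$ and $p$ do not depend on $k$, on the link or on the accuracy.

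Section~\ref{sec:review} describes the setting. In Section~\ref{sec:hier}, we show that cumulants obey a heredity principle after the tilt, and we arrange the cumulants needed for prediction in a directed acyclic graph. The algorithm is given in Section~\ref{sec:algo} and analyzed in Section~\ref{sec:theory}. Most proofs are in the appendices.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a tensor, and $\|\cdot\|_\op$ for the operator norm. If $w$ is a list of $j$ vectors, $B[w]$ is the contraction of the first $j$ slots of the tensor $B$ with $w$. \emph{Arguments of tensors, and directions $e$ of differentiation, always range over vectors of norm at most one.} We write $\rb^S$ for the vectors supported on a set $S$ of coordinates, and $\Pi_S$, $\Pi_V$ for the orthogonal projections on $\rb^S$ and on a subspace $V$. A projection acts on every slot of a tensor. We assume $p\geqslant2$ and $1\leqslant s\leqslant p$. A \emph{constant} never depends on $p$, $s$ or $\theta$, and depends on the distribution only through the number $\beta$ below.

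\section{Review of Tilted Designs}
\label{sec:review}

\subsection{Loss Functions and Predictors}

We predict $Y\in[0,1]$ from $X\in\rb^p$, with a loss
$$\ell(y,z)=(1-y)\ell_0(z)+y\,\ell_1(z),$$
where $\ell_0,\ell_1:[0,1]\to[0,1]$ are $2$-Lipschitz. Taking $\ell_0(z)=z^2$ and $\ell_1(z)=(1-z)^2$ gives the square loss, up to a term that does not involve $z$. For binary responses, the absolute loss is also of this form.

Fix an integer $k$ and $\Lambda>0$. We consider predictors
\begin{equation}\label{eq:pred}
f(x)=g(u_1^\top x,\dots,u_k^\top x),\qquad \|u_j\|\leqslant1,\qquad g:\rb^k\to[0,1]\ \ \Lambda\text{-Lipschitz}.
\end{equation}
The class $\F_s$ consists of those for which $u_1,\dots,u_k$ are supported on a common set of at most $s$ coordinates. For $k=s$, it contains all $\Lambda$-Lipschitz functions of $s$ variables with values in $[0,1]$. For a subspace $V$, the class $\F(V)$ consists of those with $u_1,\dots,u_k\in V$.

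\subsection{Random Tilts}

Let $P$ be a law for $(X,Y)$ such that $\E e^{\theta^\top X}$ is finite for all $\theta\in\rb^p$. Its \emph{tilt} is the probability measure
$$P_\theta(dx,dy)\propto e^{\theta^\top x}P(dx,dy).$$
Tilting does not change the law of $Y$ given $X$. It shifts the mean of a Gaussian design, and it changes the external field of a Markov random field. We make the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] \emph{Random tilt}: once $P$ is fixed, one vector $\theta\sim N(0,\sigma^2\mathrm{I})$ is drawn, with $\sigma>0$. Given $\theta$, the observations are independent with law $P_\theta$. Neither $P$ nor $\theta$ is known.
\item[\textbf{(A2)}] \emph{Poincar\'e inequality}: there is $\beta\geqslant1$ such that, for every $\theta$, if $X$ is drawn from $P_\theta$ and $\xi\sim N(0,\mathrm{I})$ is independent of it, then
$\var\psi(X+\xi)\leqslant\beta\,\E\|\nabla\psi(X+\xi)\|^2$ for all smooth $\psi$.
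\end{itemize}
The risk is $\risk(f)=\E_\theta\,\ell(Y,f(X))$. The vector $\xi$ is not added to the data. Its only role is to let (A2) cover discrete designs.

Assumption (A2) holds with $\beta$ independent of $p$ for the following designs (see Appendix~\ref{app:designs}): Gaussian vectors with bounded covariance matrix, possibly singular; strongly log-concave vectors; independent coordinates in $[-1,1]$ with arbitrary laws; and Ising models whose interaction matrix is positive semi-definite with operator norm bounded away from one from below.

For linear $\psi$, (A2) bounds the covariance matrix of $X$ by $\beta\mathrm{I}$ under every tilt. This matrix is the Hessian of the log-Laplace transform, so
\begin{equation}\label{eq:subg}
\E_\theta\exp\big(v^\top(X-\E_\theta X)\big)\leqslant\exp(\beta\|v\|^2/2)\qquad\text{for all }v,\theta\in\rb^p .
\end{equation}

\subsection{Cumulants}

For $Z=Y$ or $Z=v^\top X$, and $l\geqslant1$, let $K_l(Z)=\nabla_\theta^l\,\E_\theta Z$. This is a symmetric tensor, and $K_l(Z)[w_1,\dots,w_l]$ is the joint cumulant of $Z,w_1^\top X,\dots,w_l^\top X$ under $P_\theta$. We abbreviate $K_l(v^\top X)$ as $K_l(v)$. The following bound is proved in Appendix~\ref{app:cum}.

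\begin{proposition}[Size of cumulants]\label{prop:cum}
Under \emph{(A2)}, for all $\theta$, $\|K_l(Y)\|\leqslant l!\,\beta^{l/2}$ and $\|K_l(v)\|\leqslant l!\,\beta^{(l+1)/2}\|v\|$.
\end{proposition}

\section{A Hierarchy of Cumulants}
\label{sec:hier}

\subsection{Generic Heredity}

Since $K_{l+1}(Z)$ is the derivative of $K_l(Z)$, we study how a tensor controls its own derivative at a random point. A smooth tensor-valued map $\theta\mapsto B(\theta)$ is \emph{$M$-regular} if its order is at most $M$ and $\|B\|$, $\|\nabla B\|$, $\|\nabla^2B\|$ are at most $M$ everywhere. The next result is proved in Appendix~\ref{app:heredity}.

\begin{proposition}[Generic heredity]\label{prop:her}
For all $M,\sigma,\eps,\delta$ there is $\tau>0$ with the following property. Let $B$ be $M$-regular. With probability at least $1-\delta$ over $\theta\sim N(0,\sigma^2\mathrm{I})$:
\begin{itemize}
\item[(a)] Let $w$ fill all slots but the last. For every set $S$ of coordinates, if $\|\Pi_S(B[w])\|\leqslant\tau$ for all $w$, then $\|\Pi_S(\partial_eB[w])\|\leqslant\eps$ for all $w$ and $e$.
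\item[(b)] Suppose that $B$ is symmetric in its last two slots, and let $w$ fill the others. For every subspace $V$, if $\|B[w,h]\|\leqslant\tau$ for all $w$ and all $h\perp V$, then $|\partial_eB[w,h,h']|\leqslant\eps$ for all $w$, $e$ and all $h,h'\perp V$.
\end{itemize}
\end{proposition}

Take $B=K_l(Y)$. Part (a) says that variables absent at order $l$ are absent at order $l+1$. Part (b) says that, for $l\geqslant2$, an interaction of order $l+1$ contains at most one new direction. That direction is thus found by contracting $K_{l+1}(Y)$ with directions already known, and no search over pairs or triples is needed. Both statements hold for all $S$ and $V$ at once, so they apply to the active sets of an algorithm, however these depend on $\theta$.

\subsection{Chains of Cumulants}

Under a dependent design, the cumulants of $Y$ are not enough. A variable may be independent of $Y$ and still be useful, because it explains noise in another variable. We therefore treat each direction found as a new response.

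Fix a set $I$ of coordinates. Let $a=(a_0,\dots,a_t)$ be a sequence of nonnegative integers, and let $w=(w_0,\dots,w_t)$, where $w_l$ is a list of $a_l$ vectors. Starting from $z_{-1}=Y$, define vectors
\begin{equation}\label{eq:chain}
z_l=\big(\Pi_IK_{a_l+1}(z_{l-1})\big)[w_l],\quad l=0,\dots,t,\qquad\text{and set}\qquad\Gamma_a[w]=z_t .
\end{equation}
We call the tensor $\Gamma_a$ a \emph{chain}. Let $\bG_a$ be the same tensor with the projection omitted at step $t$. Both are symmetric in their last $a_t+1$ slots, and $\Gamma_a=\Pi_I\bG_a$. Given integers $T$ and $m\geqslant2$, we denote by $\A$ the set of all $a$ with $t\leqslant T$ and $\sum_la_l<m$.

Let $a+\mathbf{1}_l$ be $a$ with entry $l$ increased by one. For $e\in\rb^I$, the product rule gives
\begin{equation}\label{eq:der}
\partial_e\Gamma_a[w]=\sum_{l=0}^t\Gamma_{a+\mathbf{1}_l}[\,w\text{ with }e\text{ added to the list }w_l\,].
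\end{equation}
For general $e$, the same formula holds with the new slot left unprojected. By Proposition~\ref{prop:cum}, each step of Eq.~(\ref{eq:chain}) after the first applies a bounded linear map to the last slot of the preceding tensor. Hence all $\Gamma_a$ and $\bG_a$, $a\in\A$, are $M$-regular for a constant $M=M(T,m,\beta)$, whatever the set $I$.

To apply Proposition~\ref{prop:her}, we need $I$ not to depend on $\theta$. We also need the projection on $I$ to be almost invisible to sparse vectors. We say that $I$ is \emph{$(q,\tau)$-closed at $\theta$} if
\begin{equation}\label{eq:closed}
\|\Pi_{I\cup S}\bG_a-\Gamma_a\|\leqslant\tau\qquad\text{for all }a\in\A\text{ and all }S\text{ with }|S|\leqslant q .
\end{equation}
Such a set exists, with $q$ much larger than $|I|$ (see proof in Appendix~\ref{app:support}). It is used only in the analysis.

\begin{proposition}[A deterministic support]\label{prop:support}
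For all $T,m,R,\tau,\delta$ there is an integer constant $C$ with the following property. For every $s$, there are $r\in\{s,2s,\dots,Cs\}$ and a set $I$ with $|I|\leqslant r$, neither depending on $\theta$, such that $I$ is $(Rr,\tau)$-closed at $\theta$ with probability at least $1-\delta$.
\end{proposition}

\subsection{From Chains to Predictors}

Finitely many types of chains determine a subspace that is good for prediction. The following statement involves no randomness (see proof in Appendix~\ref{app:predict}).

\begin{proposition}[Chains suffice]\label{prop:predict}
For every $\eps>0$ there are $T$, $m$ and $\eps_\ast>0$, depending only on $k,\Lambda,\beta,\eps$, with the following property. If $I$ is $(s,\eps_\ast)$-closed at $\theta$, and if a subspace $V$ satisfies
\begin{equation}\label{eq:found}
\dist(\Gamma_a[w],V)\leqslant\eps_\ast\qquad\text{for all }a\in\A\text{ and all }w,
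\end{equation}
then $\inf_{\F(V)}\risk\leqslant\inf_{\F_s}\risk+\eps$.
\end{proposition}

\section{Active Set Algorithm}
\label{sec:algo}

The algorithm in Figure~\ref{fig:algo} maintains a set $J$ of variables and a subspace $V\subset\rb^J$. Like the kernel search of Bach (2009), it only examines immediate extensions of what has been selected. Growing a subspace from moments is a known strategy (Chen and Meka, 2020; Diakonikolas et al., 2025; Damian et al., 2025), and Step 4 is a form of principal Hessian directions (Li, 1992).

\begin{figure}[ht]
\hrule\medskip
\textbf{Input}: scale $r$, order $m$, number of rounds $N$, tolerance $\tau$.

\textbf{Algorithm}: start from $J=\varnothing$ and $V=\{0\}$. Repeat $N$ times, with fresh observations:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Take an orthonormal basis $\mathcal{B}$ of $V$, and set $\tau_V=\tau/(1+\dim V)^m$.
\item For all $Z\in\{Y\}\cup\mathcal{B}$, $0\leqslant l<m$ and $v_1,\dots,v_l\in\mathcal{B}$, compute an estimate $\hat y\in\rb^p$ of $K_{l+1}(Z)[v_1,\dots,v_l]$.
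\item Form $J^+$ by adding to $J$ every $i$ such that $|\hat y_i|>\tau_V/\sqrt r$ for one of these vectors.
\item For all $Z\in\{Y\}\cup\mathcal{B}$, estimate the matrix $\Pi_JK_2(Z)$. Keep the eigenvectors whose eigenvalues exceed $\tau_V$ in absolute value.
\item Let $V^+$ be spanned by $V$, these eigenvectors and all $\Pi_{J^+}\hat y$. Replace $(J,V)$ by $(J^+,V^+)$.
\end{enumerate}
\textbf{Output}: $J$, $V$.
\medskip\hrule
\caption{Hierarchical cumulant search. The estimators are given in Appendix~\ref{app:algo}.}
\label{fig:algo}
\end{figure}

We call a round \emph{accurate} if, whenever $Z$ is $Y$ or lies in the unit ball of $V$:
\begin{itemize}
\item[\textbf{(R1)}] for all $l<m$ and $v_1,\dots,v_l$ in the unit ball of $V$, the vector $y=K_{l+1}(Z)[v_1,\dots,v_l]$ satisfies $\dist(\Pi_{J^+}y,V^+)\leqslant2\tau$, and $|y_i|\leqslant2\tau/\sqrt r$ for $i\notin J^+$;
\item[\textbf{(R2)}] $\dist\big((\Pi_JK_2(Z))[w],V^+\big)\leqslant2\tau$ for all $w$.
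\end{itemize}

\begin{proposition}[Cost of the search]\label{prop:algo}
For all $m,N,\tau,\delta$ there are constants $R\geqslant1$ and $C$ such that, for all $\theta$ and $r\geqslant1$, the search can be run with at most $Cr\log p$ observations and $C(p+r^2)r\log p$ operations, with $|J|\leqslant Rr$ and $\dim V\leqslant R$ throughout. With probability at least $1-\delta$, it completes $N$ accurate rounds.
\end{proposition}

\paragraph{Running-time complexity.}
The proof is in Appendix~\ref{app:algo}. We count arithmetic operations, with cubic cost for an eigendecomposition, and unit cost for evaluating the loss or one of a fixed finite list of links. Only vectors are estimated on all $p$ coordinates. Matrices are estimated on the selected coordinates, in operator norm. This is why the sample size is linear in $r$ rather than quadratic.

\section{Theoretical Analysis of the Search}
\label{sec:theory}

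\subsection{Exploration of the Hierarchy}

We turn $\A$ into a directed acyclic graph. If $t\geqslant1$, one parent of $a$ is its prefix $a^-=(a_0,\dots,a_{t-1})$. If $a_t\geqslant1$, further parents are $a'=a-\mathbf{1}_t$ and the sequences $a'+\mathbf{1}_l$, $l<t$. All parents lie in $\A$ and have a smaller \emph{rank} $\nu(a)=tm+a_t+1$. The search finds each chain one round after it has found the parents.

\begin{proposition}[All chains are found]\label{prop:found}
For all $T,m,\eps_\ast,\delta$ there is $\tau\in(0,\eps_\ast]$ such that, for every deterministic set $I$, the following holds with probability at least $1-\delta$ over $\theta$. Suppose that $|I|\leqslant r$, that $I$ is $(q,\tau)$-closed at $\theta$, and that the search completes $N=(T+1)m$ accurate rounds with $|J|\leqslant q$. Then its output satisfies Eq.~(\ref{eq:found}).
\end{proposition}

\begin{proof}
Below, $O(\cdot)$ hides factors depending only on $T,m,\beta$. We choose $\tau=\eps_0\leqslant\eps_1\leqslant\dots\leqslant\eps_N=\eps_\ast$ backwards. Given $\eps_\nu$, let $\zeta_\nu$ be a sufficiently small multiple of it. Then let $\eps_{\nu-1}\leqslant\zeta_\nu$ be a threshold for which Proposition~\ref{prop:her} holds with conclusion $\zeta_\nu$ and failure probability $\delta/(N|\A|)$. These numbers do not depend on $I$. We work on the event that Proposition~\ref{prop:her} holds for all $\Gamma_a$ and all $\nu$.

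We show by induction that after round $\nu$, every $\Gamma_a[w]$ of rank at most $\nu$ is within $\eps_\nu$ of the current subspace. Let $a$ have rank $\nu$, let $(J,V)$ be the state before round $\nu$, and write $\eps'=\eps_{\nu-1}$ and $\zeta=\zeta_\nu$. Fix $w_0,\dots,w_{t-1}$, and set
$$Q=\Pi_IK_{a_t+1}(z_{t-1}),\qquad\text{so that}\qquad\Gamma_a[w]=Q[w_t].$$
Let $Z=Y$ if $t=0$, and $Z=\Pi_Vz_{t-1}$ otherwise. In the second case $\|Z\|=O(1)$, and $\|Z-z_{t-1}\|\leqslant\eps'$ by the induction hypothesis for $a^-$. Eq.~(\ref{eq:closed}) with $S=J^+$ and Proposition~\ref{prop:cum} give
\begin{equation}\label{eq:Q}
\|Q-\Pi_{I\cup J^+}K_{a_t+1}(Z)\|=O(\eps').
\end{equation}
Let $v$ be a list of $a_t$ vectors in the unit ball of $V$, and let $y=K_{a_t+1}(Z)[v]$. By Eq.~(\ref{eq:Q}), $Q[v]$ is within $O(\eps')$ of $\Pi_{J^+}y+\Pi_{I\setminus J^+}y$. By (R1), the first term is within $O(\tau)$ of $V^+$, and the second has norm $O(\tau)$ because $|I|\leqslant r$. Thus
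\begin{equation}\label{eq:inV}
\dist(Q[v],V^+)=O(\eps').
\end{equation}

\emph{Case $a_t=0$.} The list $v$ is empty, and Eq.~(\ref{eq:inV}) is the claim.

\emph{Case $a_t=1$.} Here $Q$ is a symmetric matrix supported on $I$. All values of $\Gamma_{a'}$ and $\Gamma_{a'+\mathbf{1}_l}$, $l<t$, are within $\eps'$ of $V\subset\rb^J$. Apply Proposition~\ref{prop:her}(a) to $\Gamma_{a'}$ with $S=J^c$. In Eq.~(\ref{eq:der}) for $a'$, the term $l=t$ is $Q[e]$. Hence $\|\Pi_{J^c}(Q[e])\|\leqslant\zeta+T\eps'$ for all $e\in\rb^I$, and so for all $e$. By symmetry, $\|Q-\Pi_JQ\|_\op=O(\zeta)$. Eq.~(\ref{eq:Q}) and (R2) now give $\dist(Q[w_t],V^+)=O(\zeta)$.

\emph{Case $a_t\geqslant2$.} The tensor $\Gamma_{a'}$ is symmetric in its last two slots, and its values are within $\eps'$ of $V$. It therefore satisfies the hypothesis of Proposition~\ref{prop:her}(b). In Eq.~(\ref{eq:der}) for $a'$, the terms $l<t$ are also within $\eps'$ of $V$. It follows that the symmetric form $Q$ is at most $\zeta+T\eps'$ in absolute value whenever two of its arguments are orthogonal to $V$. Now let $h\perp V^+$. In $Q[w_t,h]$, replace the vectors of $w_t$ one at a time by their projections on $V$. Each replacement costs $O(\zeta)$, and the final value is $O(\eps')$ by Eq.~(\ref{eq:inV}).

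In all cases $\dist(\Gamma_a[w],V^+)=O(\zeta_\nu)$, which is at most $\eps_\nu$ by the choice of $\zeta_\nu$.
\end{proof}

\subsection{Selection and Prediction}

\begin{theorem}[Sparse non-linear prediction from $O(s\log p)$ observations]\label{thm:main}
For all $k,\Lambda,\beta,\sigma$ and $\eps,\delta\in(0,1)$, there are a constant $C$ and an algorithm with the following property. Assume \emph{(A1--2)}. Given $s$, the algorithm uses at most
$$Cs\log p\ \text{ observations}\qquad\text{and}\qquad C(p+s^2)s\log p\ \text{ operations}.$$
It returns a predictor $\hat f$ of the form~(\ref{eq:pred}) that depends on at most $Cs$ variables. With probability at least $1-\delta$ over $\theta$ and the observations,
$$\risk(\hat f)\leqslant\inf_{f\in\F_s}\risk(f)+\eps .$$
\end{theorem}

\begin{proof}
We choose the constants in the following order. Proposition~\ref{prop:predict}, with accuracy $\eps/2$, gives $T,m,\eps_\ast$. Proposition~\ref{prop:found} gives $\tau$. Proposition~\ref{prop:algo}, with $N=(T+1)m$, gives $R$. Proposition~\ref{prop:support} gives a constant $C_0$, a scale $r\in\{s,\dots,C_0s\}$ and a set $I$. The last three propositions are used with failure probability $\delta/4$.

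The algorithm runs the search at each of the $C_0$ scales. With probability at least $1-3\delta/4$, the set $I$ is $(Rr,\tau)$-closed, and the output $V$ at scale $r$ satisfies Eq.~(\ref{eq:found}). Since $Rr\geqslant s$ and $\tau\leqslant\eps_\ast$, we then have $\inf_{\F(V)}\risk\leqslant\inf_{\F_s}\risk+\eps/2$.

What remains is a problem in dimension at most $R$. Draw one more input $x_0$. Since $\E\|\Pi_V(X-x_0)\|^2\leqslant2\beta R$, with probability at least $1-\delta/8$ a ball of constant radius around $\Pi_Vx_0$ carries mass at least $1-\eps/8$ for $\Pi_VX$. In orthonormal coordinates, the class $\F(V)$ depends only on $\dim V$, and it is translation invariant, bounded and equicontinuous. It thus contains a translate of a fixed finite list that approximates each of its elements within $\eps/16$ on this ball, and hence within $\eps/4$ in risk.

We form such a list for every scale, and minimize the empirical risk over their union on a constant number of fresh observations. By Hoeffding's inequality, this loses at most $\eps/4$ with probability at least $1-\delta/8$. The result depends on at most $RC_0s$ variables, and the costs follow from Proposition~\ref{prop:algo}.
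\end{proof}

\paragraph{High-dimensional settings.}
If $s\log p=o(n)$ and $\beta$ is fixed, we may let $\eps,\delta,\sigma$ tend to zero and $k,\Lambda$ tend to infinity slowly enough. The excess risk then tends to zero in probability, in polynomial time. The infimum in Theorem~\ref{thm:main} is taken after $\theta$ is drawn, so the competing variables, features and link may all depend on the tilt.

\paragraph{Variable selection.}
Suppose that $f^\ast(x)=\E(Y|X=x)$ belongs to $\F_s$, and use the square loss. The selected set $J$, of size $O(s)$, then satisfies $\E_\theta\var(f^\ast(X)|X_J)\leqslant\eps$. Exact recovery of the support is not possible under our assumptions, which allow duplicated variables and arbitrarily weak effects.

\paragraph{Optimality of the sample size.}
For $p/s$ large enough, there are $\exp(cs\log(p/s))$ nonnegative $s$-sparse unit vectors $u$ with pairwise inner products at most $1/2$, where $c>0$ is absolute. Let $X$ be standard Gaussian under $P$, and let $Y$ be binary with mean $\frac12+\frac14\sin(u^\top X)$. Under any tilt, these regression functions have variances bounded below. Their pairwise correlations are at most $1/2$, by the Hermite expansion. They are therefore separated in $L^2(P_\theta)$ by an absolute constant. Each observation carries at most one bit about $u$. By Fano's inequality, for the square loss, $\Lambda\geqslant1/4$ and small $\eps,\delta$, every method needs of the order of $s\log(p/s)$ observations, even if it knows $\theta$.

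\paragraph{Role of the tilt.}
The standard Gaussian law and the uniform law on the hypercube satisfy (A2). For $\sigma=0$, the problem thus contains noisy parities and the other hard instances recalled in the introduction. Any fixed $\sigma>0$ is enough to remove the growing exponents. The perturbation is small in each coordinate, but it is not small in total variation.

\paragraph{Neural networks.}
Consider any mixture of $\Lambda$-Lipschitz ridge functions with values in $[0,1]$, each with its own $s$-sparse unit weight vector. By sampling, it is within $k^{-1/2}$ in $L^2(P_\theta)$ of an average of $k$ of them, which lies in $\F_{ks}$. Taking $k$ of the order of $\eps^{-2}$, Theorem~\ref{thm:main} also competes with these sparse networks of unbounded width. They are instances of the convex neural networks for which Bach (2017) asked for polynomial-time algorithms.

\section{Conclusion}

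After a random tilt, sparse non-linear prediction with a fixed number of features needs the same order of observations as sparse linear prediction, in polynomial time and without a model for the response. The hierarchy that makes an active set search succeed is a consequence of the perturbation.

The main limitation is the constant $C$. Our proof loses an exponential in each round, so it identifies the dependence on $s$ and $p$ but gives no practical sample size. The right dependence on $k$, $\eps$ and $\sigma$ is left open here. So is the case of designs with strong latent factors, for which $\beta$ grows with $p$.

\appendix

\section{Proofs for Tilted Designs}

\subsection{Examples Satisfying (A2)}
\label{app:designs}

Poincar\'e constants add under independent sums. A tilt preserves the covariance matrix of a Gaussian law, and it preserves strong log-concavity, which implies a Poincar\'e inequality (Brascamp and Lieb, 1976). This covers the first two examples.

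Next, suppose that $X\in[-1,1]^p$ and that, under every tilt, $\var\varphi(X)\leqslant\kappa\sum_i\E\var(\varphi(X)|X_{-i})$ for all $\varphi$. This holds with $\kappa=1$ for independent coordinates, by the Efron--Stein inequality. It holds with $\kappa=(1-\|A\|_\op)^{-1}$ for laws on $\{-1,1\}^p$ proportional to $\exp(\frac12x^\top Ax+b^\top x)$, where $A\succcurlyeq0$ and $\|A\|_\op<1$ (Eldan et al., 2022).

Let $\varphi(x)=\E\psi(x+\xi)$. If $x,x'\in[-1,1]^p$ differ only in coordinate $i$, the Cauchy--Schwarz inequality with the Gaussian likelihood ratio gives $\partial_i\varphi(x')^2\leqslant e^4\,\E\,\partial_i\psi(x+\xi)^2$. Hence $\var\varphi(X)\leqslant e^4\kappa\,\E\|\nabla\psi(X+\xi)\|^2$. Adding the conditional variance given $X$, we get (A2) with $\beta=1+e^4\kappa$.

\subsection{Proof of Proposition~\ref{prop:cum}}
\label{app:cum}

We iterate the Poincar\'e inequality on Appell polynomials, a known device (see, e.g., Liu and Li, 2022). Fix $\theta$, let $W=X+\xi$, and define
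$$H_l(x)=\nabla^l_\lambda\big(e^{\lambda^\top x}/\E_\theta e^{\lambda^\top W}\big)\big|_{\lambda=0}.$$
Since $\E_\theta(Ze^{\lambda^\top W})/\E_\theta e^{\lambda^\top W}=\E_{\theta+\lambda}Z$, we have $K_l(Z)=\E_\theta ZH_l(W)$. Similarly, $\E_\theta H_l(W)=0$ for $l\geqslant1$. For a symmetric tensor $B$ with slices $B_1,\dots,B_p$, we have $\partial_i\langle B,H_l\rangle=l\langle B_i,H_{l-1}\rangle$. By (A2) and induction,
$\E_\theta\langle B,H_l(W)\rangle^2\leqslant(l!)^2\beta^l\|B\|^2$.
Taking $B=K_l(Z)$ gives $\|K_l(Z)\|\leqslant l!\,\beta^{l/2}(\var Z)^{1/2}$. Finally, $\var Y\leqslant1$ and $\var(v^\top X)\leqslant\beta\|v\|^2$. \qed

\section{Proofs of Structural Results}

\subsection{Proof of Proposition~\ref{prop:her}}
\label{app:heredity}

If $A(t)$ is symmetric and $A(t)h(t)=0$ with $h$ smooth, then $h^\top\dot Ah=0$. We need a version of this identity that is free of the dimension and assumes nothing about $h$. It resembles the estimate of Wegner (1981) for random operators.

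\begin{lemma}\label{lem:line}
Let $z(t)$ be a curve of vectors and $A(t)$ a curve of symmetric matrices, whose first two derivatives have norm at most $M$. Call $t$ \emph{bad} if one of the following holds:
\begin{itemize}
\item[(a)] some set $S$ has $\|\Pi_Sz(t)\|\leqslant\tau$ and $\|\Pi_S\dot z(t)\|\geqslant\eps$;
\item[(b)] some unit vector $h$ has $\|A(t)h\|\leqslant\tau$ and $|h^\top\dot A(t)h|\geqslant\eps$.
\end{itemize}
If $t\sim N(0,\eta^2)$, then $t$ is bad with probability at most $C(M,\eps,\eta)\,\tau$.
\end{lemma}

\begin{proof}
Let $n_0=\lceil8M^2/\eps^2\rceil$, $\gamma=\min(\eps/4,M/n_0)$, $L=\gamma/(2M)$ and $\rho=4\tau/\gamma$. Consider an interval of length $L$ with left end $t_0$. On it, every derivative and every difference quotient of either curve is within $\gamma/2$ of the derivative at $t_0$. Let $t_1,t_2,\dots$ be bad times of one type in this interval, pairwise at least $\rho$ apart. We bound their number.

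For type (a), let $b=\dot z(t_0)$, and let $S_i$ be the sets. Then $\|\Pi_{S_i}b\|\geqslant\eps/2$. On $S_i\cap S_j$, both $z(t_i)$ and $z(t_j)$ have norm at most $\tau$. Hence $\|\Pi_{S_i\cap S_j}b\|\leqslant2\tau/\rho+\gamma/2=\gamma$ for $i\neq j$. With $n_0$ such times, Bonferroni's inequality would give
$$M^2\geqslant\|b\|^2\geqslant n_0\eps^2/4-n_0^2\gamma^2/2\geqslant3M^2/2,$$
which is impossible.

For type (b), let $H=\dot A(t_0)$, and let $h_i$ be the vectors. By symmetry, $|h_i^\top(A(t_i)-A(t_j))h_j|\leqslant2\tau$. Hence $|h_i^\top Hh_j|\leqslant\gamma$ for $i\neq j$, while $|h_i^\top Hh_i|\geqslant\eps-\gamma$. It follows that $\|H(h_i-h_j)\|\geqslant\eps/2$. The eigenvectors of $H$ with eigenvalues above $\eps/8$ in absolute value span a space of dimension at most $64M^2/\eps^2$. The projections of the $h_i$ on this space lie in its unit ball and are $\eps/(4M)$-separated. Their number is thus bounded in terms of $M/\eps$.

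Taking maximal $\rho$-separated families, we see that the bad times have Lebesgue measure at most $C(M,\eps)\tau$ in every interval of length $L$. We multiply by the maximum of the Gaussian density on each interval $[jL,(j+1)L]$ and sum over $j$.
\end{proof}

In Proposition~\ref{prop:her}, the vectors $e$ and $w$ may depend on $\theta$. We reduce them to finitely many choices that are fixed before part of $\theta$ is drawn. Let $\gamma=\eps/(2M+6)$. Write $\theta=\theta_0+\eta\xi$, where $0<\eta<\sigma$, and $\theta_0\sim N(0,(\sigma^2-\eta^2)\mathrm{I})$ and $\xi\sim N(0,\mathrm{I})$ are independent. Let $H=\E(\nabla B(\theta)|\theta_0)$. The Gaussian Poincar\'e inequality gives $\E\|\nabla B(\theta)-H\|^2\leqslant M^2\eta^2$. We fix $\eta$ so that $\|\nabla B(\theta)-H\|\leqslant\gamma$ with probability at least $1-\delta/2$.

For each slot of $H$, unfold $H$ into a matrix whose rows are indexed by that slot. Let $E$ be spanned by all the left singular vectors with singular values above $\gamma$. This space depends only on $\theta_0$, and its dimension is at most $d=\lceil(M+1)M^2/\gamma^2\rceil$. Projecting one argument of $H$ on $E$ changes its value by at most $\gamma$. On the event above, projecting $e$ and all vectors of $w$ on $E$ therefore changes each quantity to be bounded by at most $(M+3)\gamma=\eps/2$.

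Expand the projected vectors in an orthonormal basis of $E$. There are at most $d^M$ basis tuples $(e,w)$, with coefficients of absolute value at most one. It suffices to prove each conclusion for each tuple, with $\eps'=\eps/(2d^M)$ in place of $\eps$.

Condition on $\theta_0$, fix a tuple, and condition on the component of $\xi$ orthogonal to $e$. Then $\theta=\theta_1+te$ with $t\sim N(0,\eta^2)$. Apply Lemma~\ref{lem:line}, with $\eps'$, to the curve $t\mapsto B(\theta_1+te)[w]$. If $t$ is not bad, (a) follows directly. In (b), the quadratic form of $\partial_eB[w]$ is at most $\eps'$ in absolute value on the unit ball of $V^\perp$, and by symmetry so is the bilinear form. A union bound over the tuples finishes the proof, for $\tau$ small enough. \qed

\subsection{Proof of Proposition~\ref{prop:support}}
\label{app:support}

We combine hypercontractivity, used as in the junta theorem of Friedgut (1998), with an energy increment argument of the kind used in regularity lemmas. Let $\gamma>0$ be a constant chosen at the end.

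\paragraph{Step 1: heavy coordinates do not depend on $\theta$.}
Let $B$ be $M$-regular, and let $B_i$ be its slice with last index $i$. We claim that for every $q$ there is a deterministic set $I'$ of size at most $C(M,\sigma,\gamma)\,q$ such that
\begin{equation}\label{eq:heavy}
\E\max_{|S|\leqslant q}\ \sum_{i\in S\setminus I'}\|B_i\|^2\leqslant\gamma^2 .
\end{equation}
Let $B'$ be the Hermite expansion of $B$ in $\theta$, truncated at degree $d$. Since $\|\nabla B\|\leqslant M$, we have $\E\|B-B'\|^2\leqslant\sigma^2M^2/d$. Let $\omega_i=\|B'_i\|^2$, so that $\sum_i\E\omega_i\leqslant M^2$. A Gaussian polynomial $\varphi$ of degree at most $d$ satisfies $\E\varphi^4\leqslant9^d(\E\varphi^2)^2$. By the Cauchy--Schwarz inequality, it follows that $\E\omega_i^2\leqslant9^d(\E\omega_i)^2$.

Let $I'=\{i:\E\omega_i>\lambda/q\}$, which has size at most $M^2q/\lambda$. Then
$$\E\max_{|S|\leqslant q}\sum_{i\in S\setminus I'}\omega_i\leqslant\Big(q\sum_{i\notin I'}\E\omega_i^2\Big)^{1/2}\leqslant3^dM\sqrt\lambda .$$
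The left side of Eq.~(\ref{eq:heavy}) is thus at most $2\sigma^2M^2/d+2\cdot3^dM\sqrt\lambda$. We choose $d$ large and then $\lambda$ small.

\paragraph{Step 2: an increasing sequence of sets.}
Start from $I_0=\varnothing$ and $r_0=s$. Let $\Gamma_a^j$ and $\bG_a^j$ be the chains built with $I_j$. Form $I_{j+1}$ by adding to $I_j$ the sets of Step 1 for all $\bG_a^j$, $a\in\A$, with $q=Rr_j$. Then $|I_j|\leqslant r_j$, where $r_j=C_1^js$ for an integer constant $C_1$.

\paragraph{Step 3: the chains stabilize.}
Write $\|B\|_2=(\E\|B\|^2)^{1/2}$. By Proposition~\ref{prop:cum}, there is a constant $c\geqslant1$ with
\begin{equation}\label{eq:prefix}
\|\bG_a^j-\bG_a^{j'}\|_2\leqslant c\,\|\Gamma_{a^-}^j-\Gamma_{a^-}^{j'}\|_2 ,
\end{equation}
and the left side vanishes when $a$ has length one. We claim that for all $t$, $L$ and $\gamma'>0$, there is a window of $L$ consecutive indices $j$, bounded by a constant, on which $j\mapsto\Gamma_a^j$ has diameter at most $\gamma'$ for every $a\in\A$ of length at most $t$.

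The claim is empty for $t=0$. Assume it for $t$, and take a long window, starting at $j_0$, on which these diameters are at most $\gamma'/(4c)$. For $a$ of length $t+1$ and $j$ in this window, Eq.~(\ref{eq:prefix}) shows that $\Gamma_a^j$ is within $\gamma'/4$ of $\Pi_{I_j}\bG_a^{j_0}$. The sum over such $a$ of $\|\Pi_{I_j}\bG_a^{j_0}\|_2^2$ is nondecreasing in $j$, and it is at most $|\A|M^2$. If the window contains more than $4|\A|M^2/\gamma'^2$ disjoint windows of length $L$, the sum increases by at most $\gamma'^2/4$ on one of them. There, each $j\mapsto\Pi_{I_j}\bG_a^{j_0}$ has diameter at most $\gamma'/2$, by Pythagoras' theorem. This proves the claim for $t+1$.

In particular, some $j$ bounded by a constant has $\|\Gamma_a^{j+1}-\Gamma_a^j\|_2\leqslant\gamma$ for all $a\in\A$. We take $I=I_j$ and $r=r_j$. By Eq.~(\ref{eq:prefix}),
\begin{equation}\label{eq:gap}
\|\Pi_{I_{j+1}}\bG_a^j-\Gamma_a^j\|_2\leqslant(1+c)\gamma .
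\end{equation}

\paragraph{Step 4: conclusion.}
The nonzero entries of $\Pi_{I\cup S}\bG_a^j-\Gamma_a^j$ are entries of $\bG_a^j$ of two kinds. Those with all indices in $I_{j+1}$ are covered by Eq.~(\ref{eq:gap}). The others have one of their last $a_t+1\leqslant m$ indices in $S\setminus I_{j+1}$, and are covered by Eq.~(\ref{eq:heavy}) and symmetry. Hence
$$\E\max_{|S|\leqslant Rr}\|\Pi_{I\cup S}\bG_a^j-\Gamma_a^j\|^2\leqslant\big((1+c)^2+m\big)\gamma^2 .$$
We choose $\gamma$ so that this is at most $\delta\tau^2/|\A|$, and apply Markov's inequality. \qed

\subsection{Proof of Proposition~\ref{prop:predict}}
\label{app:predict}

We split each competing feature into a part spanned by chains and a part that acts as independent noise. The second part is removed by moment matching (see, e.g., Klivans and Meka, 2013).

\begin{lemma}\label{lem:moments}
There are $D\geqslant2$ and $\gamma\in(0,1)$, depending only on $k,\Lambda,\beta,\eps$, with the following property. Let $f$ be as in Eq.~(\ref{eq:pred}), with $u_j=v_j+h_j$ and $\|v_j\|,\|h_j\|\leqslant1$. Suppose that
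\begin{equation}\label{eq:mixed}
|K_l(Z)[w,h_j]|\leqslant\gamma
\end{equation}
for all $j$, all $l\leqslant D$, all $Z\in\{Y,v_1,\dots,v_k\}$, and all lists $w$ of $l-1$ vectors among the $v_i$ and $h_i$. Then, for some $b\in\rb^k$, the predictor $g(v_1^\top x+b_1,\dots,v_k^\top x+b_k)$ has risk at most $\risk(f)+\eps/2$.
\end{lemma}

\begin{proof}
By translating $g$, we may assume that $X$ is centered. Let $U=(v_j^\top X)_j$ and $W=(h_j^\top X)_j$, and let $W'$ be a copy of $W$ independent of $(X,Y)$. The joint cumulants of $(Y,U,W)$ and $(Y,U,W')$ agree, except for those that mix the last block with the first two. These vanish for the second vector. For the first, they are at most $\gamma$ in absolute value when their order is at most $D+1$ and $Y$ occurs at most once. Moments are polynomials in cumulants, and these are bounded. So for each monomial $\pi$ of degree at most $D$, the expectations of $\pi(U+W)$ and $Y\pi(U+W)$ change by at most $C(D,k,\beta)\gamma$ when $W$ is replaced by $W'$.

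The loss has the form $\varphi_0(U+W)+Y\varphi_1(U+W)$, with $\varphi_0,\varphi_1$ bounded by one and $4\Lambda$-Lipschitz. By Eq.~(\ref{eq:subg}), $U+W$ and $U+W'$ are sub-Gaussian with a constant parameter. Restrict $\varphi_i$ to a large cube, extend it periodically by reflection, and take a Fej\'er mean. This gives a trigonometric polynomial within $\eps/32$ of $\varphi_i$ in $L^1$ for both laws, whose number of terms, frequencies and coefficients are bounded by constants.

Next, replace each exponential by its Taylor polynomial of degree $D$. At frequency $\omega$, the error at a point $z$ is at most $|\omega^\top z|^{D+1}/(D+1)!$, whose expectation tends to zero uniformly by sub-Gaussianity. For a constant $D$, we thus get polynomials with bounded coefficients within $\eps/16$ of $\varphi_0$ and $\varphi_1$ in $L^1$ for both laws. For $\gamma$ small enough,
$$\E\,\ell(Y,g(U+W'))\leqslant\risk(f)+\eps/2 .$$
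Since $W'$ is independent of $(X,Y)$, some value $b$ of $W'$ does at least as well.
\end{proof}

Let $c\geqslant1$ bound the norms in Proposition~\ref{prop:cum} for $l\leqslant D$ and $\|v\|\leqslant1$. Set $T=\lceil4kc^2/\gamma^2\rceil$ and $m=(T+1)D$. Fix $f\in\F_s$, with features $u_j$ supported on a set $S$, $|S|\leqslant s$.

Start from $v_1=\dots=v_k=0$, and always write $h_j=u_j-v_j$. Suppose that for some $j,l,Z,w$ as in Lemma~\ref{lem:moments}, the vector $y=(\Pi_IK_l(Z))[w]$ has $|y^\top h_j|>\gamma/2$. Then add $\pm\gamma y/(2c^2)$ to $v_j$, with the sign of $y^\top h_j$, and project the result on the unit ball. Since $\|y\|\leqslant c$, this decreases $\|h_j\|^2$ by at least $\gamma^2/(4c^2)$. All $v_j$ and $h_j$ stay in the unit ball, and the process stops after at most $T$ updates.

By induction, after $t$ updates every $v_j$ is a linear combination of vectors $\Gamma_a[w]$, where $a$ has length at most $t$ and entries less than $D$, and the absolute coefficients sum to at most $2^t$. Indeed, $y$ is a value of a chain of length one if $Z=Y$. If $Z=v_i$, it is obtained from the combination for $v_i$ by extending each chain by one step.

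At the end, all $v_j$ and $h_j$ are supported on $I\cup S$, and the extended chains still belong to $\A$. By Eq.~(\ref{eq:closed}), $K_l(Z)[w,h_j]$ differs from $y^\top h_j$ by at most $2^T\eps_\ast$. So Eq.~(\ref{eq:mixed}) holds if $2^T\eps_\ast\leqslant\gamma/2$, and Lemma~\ref{lem:moments} applies.

By Eq.~(\ref{eq:found}), $\dist(v_j,V)\leqslant2^T\eps_\ast$. Replace $v_j$ by $\Pi_Vv_j$, and adjust $b_j$ so that the mean of the feature is unchanged. The new predictor is in $\F(V)$, and its risk has changed by at most $2\Lambda\sqrt{k\beta}\,2^T\eps_\ast$. This is at most $\eps/2$ for $\eps_\ast$ small enough. \qed

\section{Proof of Proposition~\ref{prop:algo}}
\label{app:algo}

\paragraph{Sizes.}
Let $c$ bound the norms in Proposition~\ref{prop:cum} for $l\leqslant m$ and $\|v\|\leqslant1$. Suppose that vectors are estimated within $\tau_V/(2\sqrt r)$ in each coordinate, and matrices within $\tau_V/2$ in operator norm. Each vector then selects at most $4c^2r/\tau_V^2$ coordinates. By Weyl's inequality, each matrix contributes at most $4c^2/\tau_V^2$ eigenvectors. The numbers of vectors and matrices depend only on $m$ and $\dim V$. By induction over the rounds, $|J|\leqslant Rr$ and $\dim V\leqslant R$ for a constant $R\geqslant1$. If a round would exceed these bounds, we stop and return the current state.

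\paragraph{Accuracy.}
We ask for the finer coordinate accuracy $\tau_V/(2\sqrt{Rr})$. For basis vectors, (R1) and (R2) then hold with $\tau_V$ in place of $\tau$. The general case follows by multilinearity, since at most $m$ arguments are expanded in the basis. It remains to reach these accuracies, conditionally on the earlier rounds.

\paragraph{Unbiased estimates.}
We use a formula of Good (1975). Let $j\geqslant2$, and let $\omega$ be a primitive $j$-th root of unity. From $j$ independent copies of $(Z_1,\dots,Z_j)$, form $\tilde Z_i=\sum_{b=1}^j\omega^bZ_i^{(b)}$. All joint cumulants of the $\tilde Z_i$ of order less than $j$ vanish. Hence $j^{-1}\mathrm{Re}\prod_i\tilde Z_i$ is unbiased for the joint cumulant of $Z_1,\dots,Z_j$. The $\tilde Z_i$ do not change when the $Z_i$ are centered. By Eq.~(\ref{eq:subg}), their moments are therefore bounded by constants when each $Z_i$ is $Y$ or a unit linear form of $X$.

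\paragraph{Vectors.}
Each coordinate in Step 2 thus has an unbiased estimate of bounded variance, computed from at most $m+1$ observations. We average over blocks of $O(r)$ such estimates, and take the median of $O(\log p)$ blocks. The same observations serve all coordinates. The inequalities of Chebyshev and Hoeffding, with a union bound, give the required accuracy in all coordinates with any prescribed constant probability less than one. This takes $O(r\log p)$ observations and $O(pr\log p)$ operations.

\paragraph{Matrices.}
The matrix $A=\frac13\mathrm{Re}(\tilde Z\tilde X_J\tilde X_J^\top)$ is unbiased for $\Pi_JK_2(Z)$. By H\"older's inequality, for all unit vectors $h$,
$$\E(h^\top Ah)^2=O(1),\qquad\E\|Ah\|^2=O(r),\qquad\E\|A\|_\op=O(r).$$
Replace $A$ by zero when $\|A\|_\op>Lr$. This event has probability $O(1/L)$. By the Cauchy--Schwarz inequality, the bias is $O(L^{-1/2})$ in operator norm, which is at most $\tau_V/4$ for a constant $L$.

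We now use the matrix Bernstein inequality (Tropp, 2012). For independent copies of a symmetric $d\times d$ matrix $A$ with $\|A\|_\op\leqslant b$ and $\|\E A^2\|_\op\leqslant v$, the mean of $n$ copies deviates from $\E A$ by more than $t$ in operator norm with probability at most $2d\exp(-nt^2/(2v+4bt/3))$. Here $b,v=O(r)$, $d\leqslant p$ and $t=\tau_V/4$, so $O(r\log p)$ observations suffice. Forming and diagonalizing the mean takes $O(r^3\log p)$ operations.

There are a constant number of vectors and matrices in total, and a union bound completes the proof. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item P. Alquier and G. Biau. Sparse single-index model. \emph{JMLR}, 2013.
\item F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.
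\item F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\item A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\item H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\item M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
\item G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764, 2025.
\item G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. \emph{COLT}, 2024.
\item S. Chen and R. Meka. Learning polynomials of few relevant dimensions. arXiv:2004.13748, 2020.
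\item S. Chen, B. Wu, M. Lu, Z. Yang, and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. \emph{ICLR}, 2025.
\item E. Cornacchia, D. Mikulincer, and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.
\item A. Damian, J. D. Lee, and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\item I. Diakonikolas and D. M. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191, 2026.
\item I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\item I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.
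\item I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\item R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 2022.
\item E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 1998.
\item D. Gamarnik and J. Gaudio. Estimation of monotone multi-index models. arXiv:2006.02806, 2020.
\item I. J. Good. A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.}, 1975.
\item E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli}, 2004.
\item A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
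\item A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.
\item A. Klivans and R. Meka. Moment-matching polynomials. arXiv:1301.0820, 2013.
\item K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. \emph{JASA}, 1992.
\item A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\item Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 2016.
\item D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. \emph{J. ACM}, 2004.
\item S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.
\item J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\item F. Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B}, 1981.
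\end{list}}

\end{document}
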